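# The price of a short memory in a sequential sampling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hordijk and van Hee showed that the minimax sequential test of a success probability θ against 1−θ is a counter which is stopped at ±k. We determine how much is lost by the best rule that has only M memory states and a clock. Let θ < ½ be fixed and let the sampling cost tend to zero. Measured in trials, the loss is

$$(1+o(1))\,\frac{2\theta(1-\theta)}{(1-2\theta)^2}\,\frac kM\log\frac k{M^2}\qquad\text{if }\log k\ll M\ll\sqrt k,$$

$$\sqrt k\,\exp\Big\{-(1+o(1))\frac{(1-2\theta)M^2}{32\,\theta(1-\theta)k}\Big\}\qquad\text{if }\sqrt k\ll M\ll k .$$

The lower bounds hold for all such rules, and one explicit family of rules attains both.

## 1. *Introduction*

Independent Bernoulli trials, costing c each, have success probability θ or 1−θ. A correct terminal decision earns r and a wrong one costs ℓ. Hordijk and van Hee [9] proved that a minimax rule counts successes minus failures until a decision point ±k is reached, and they gave an algorithm for k. We ask how far this counter can be shortened. The competing rules may store anything they like in M states, and the number of the current trial is given to them free of charge.

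For fixed θ and c → 0 we find three thresholds. Exact optimality requires k states. The loss, measured in trials, changes from unbounded to vanishing at an explicit multiple of $\sqrt{k\log k}$ states. The relative loss vanishes if and only if $M/\log k\to\infty$.

Without a clock, the error probability of a finite machine for this problem decreases at most exponentially in its number of states (Hellman and Cover [7]). With a clock, four states (Cover [5]) and even three (Koplowitz [10]) make it tend to zero, if sampling is free. The structure of optimal rules for a fixed sample size is studied in [6]. The closest quantitative results concern the *coin problem* [3], [4], with n trials and a constant error probability. There Braverman, Garg and Zamir [4] located the transition from logarithmically to polynomially many states at bias $n^{-1/3}$. See [2] for a survey. These results do not measure the additional cost over the optimal sequential test, which we obtain with exact constants.

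## 2. *Sequential decision problem with M states*

Fix $0<\theta<\frac12$ and r+ℓ > 0, and put

$$p=1-\theta,\quad q=\theta,\quad \delta=p-q,\quad a=\log(p/q),\quad \sigma^2=4pq,\quad N=(r+\ell)/c .$$

Let $x_t=1$ for a success and $x_t=-1$ for a failure, and let $z_t=x_1+\dots+x_t$. The success probability is p under $P_+$ and q under $P_-$. We write $P=\frac12(P_++P_-)$.

A rule consists of a stopping time τ and a decision d = ±1. Its risk for the prior ½ is $-r+c\{N P(\text{error})+E\tau\}$. Suppose that Eτ < ∞ and put $w=dz_\tau$. The posterior probability of an error is $1/(1+e^{aw})$, and Wald's identity gives

$$\delta E\tau=\tfrac12(E_+z_\tau-E_-z_\tau)=E[z_\tau\tanh(az_\tau/2)].$$

Hence

$$N P(\text{error})+E\tau=E\varphi(w),\qquad \varphi(z):=\frac N{1+e^{az}}+\frac z\delta\tanh\frac{az}2 \tag{1}$$

(for this way of rewriting a stopping problem, cf. [1]). The decision point k of [9] is the least integer minimizing φ, and the optimal stopping time is $\tau^*=\min\{t:|z_t|=k\}$. We put $n=k/\delta$.

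*A rule with M states consists of sets $S_0,S_1,\dots$ with at most M elements each, an initial state $y_0\in S_0$, and maps*

$$g_t:S_t\times\{-1,1\}\to S_{t+1}\cup\{+,-\}.$$

*The state moves by $y_{t+1}=g_t(y_t,x_{t+1})$. On reaching + or − the rule stops and makes that decision.*

*The regret of a rule is $E\varphi(w)-\varphi(k)$, or ∞ if Eτ = ∞. The infimum of the regret over all rules with M states is D(M).*

Thus cD(M) is the least possible increase of the risk. We regard + and − as absorbing states, so that $y_t$ is defined for all t and takes at most M+2 values.

*Remark.* A randomized rule is a mixture of the rules above, so our lower bounds apply to it. They also apply to the maximum risk over the two hypotheses, which is at least the Bayes risk. The rules of section 4 are symmetric. Hence both theorems below hold for the minimax criterion as well.

## 3. *The least regret*

All limits are taken as c → 0, and M may depend on c. We write $A\ll B$ for A/B → 0. By lemma 1 below, $k=a^{-1}\log N+O(1)$ and $\varphi(k)=n+O(1)$.

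**Theorem 1.** *If $\log k\ll M\ll\sqrt k$, then*

$$D(M)=(1+o(1))\,\frac{2pq}{\delta^2}\,\frac kM\,\log\frac k{M^2}.$$

**Theorem 2.** *If $\sqrt k\ll M\ll k$, then*

$$D(M)=\sqrt k\,\exp\Big\{-(1+o(1))\frac{M^2}{8\sigma^2n}\Big\}.$$

**Corollary.**

1) *$D(M)/\varphi(k)\to0$ if and only if $M/\log k\to\infty$.*

2) *If $M\sim4\kappa\sqrt{pq\,n\log k}$ with κ > 0 fixed, then $D(M)=k^{(1-\kappa^2)/2+o(1)}$.*

3) *For small c, a rule with M states and regret zero exists if and only if M ≥ k.*

*Proof.* 1) D is nonincreasing, so sufficiency follows from theorem 1 with $\min(M,\lfloor k^{1/3}\rfloor)$ states. Suppose that M = O(log k) and D(M) = o(k) along a sequence. Let ω → ∞ so slowly that ω ≤ log k and ωD(M)/k → 0. By theorem 1, $D(\lceil\omega\log k\rceil)$ has order k/ω, which contradicts monotonicity.

2) Substitute in theorem 2.

3) At time t at most k integers with |z| < k have the parity of t, so k states suffice. Conversely, by lemma 1 regret zero forces $w\in\{k,k+1\}$. The rule is then still running at time k−1, when $z_t$ has k possible values. If two of them led to the same state, a common continuation would give values of w differing by at least 2. □

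## 4. *A rule that attains the bounds*

The rule counts exactly while $|z_t|$ stays near δt. After that it keeps a lower estimate of $|z_t|$ inside a moving band. It discards evidence at the upper edge of the band, much as Page's cumulative sum scheme [11] does at its barrier. If the estimate drops through the lower edge, a narrower and slower band takes over.

The parameters are $\varepsilon\in(0,\frac12)$, $H_0>0$, $H>0$ and $\eta\in(0,\delta/2]$. For i ≥ 1 define

$$\eta_i=\eta\varepsilon^{2-2i},\qquad H_i=H\varepsilon^{i-1},\qquad m_i(t)=(\delta-\eta_i)t-b_i,$$

where $b_1=H_0+2$ and $b_{i+1}=b_i+H_i+4$. Let I be the largest i with $\eta_i\le\delta/2$. Let $\lfloor x\rfloor_t$ be the largest integer ≤ x with the parity of t. Sampling proceeds in rounds of ⌈3n⌉ trials, with t and $z_t$ counted from the start of the round.

1) *Stage 0.* Store $z_t$ as long as $\big||z_t|-\delta t\big|\le H_0$. If $|z_t|=k$, stop and decide by the sign of $z_t$. If the band is left before that, store $d=\operatorname{sign}z_t$ and enter stage 1, or go to 3) if $z_t=0$.

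2) *Stage i, for 1 ≤ i ≤ I.* On entry put $u_t=\lfloor m_i(t)\rfloor_t$. Afterwards put
$$u_t=\min\{u_{t-1}+dx_t,\ \lfloor m_i(t)\rfloor_t\}.$$
As soon as $u_t\ge k$, stop and decide d. If $u_t<m_i(t)-H_i-2$, enter stage i+1 at once, or go to 3) if i = I.

3) Ignore the remaining trials of the round.

A round without a decision is followed by a new round. Because of parity, the number of states is at most

$$2H_0+\frac H{1-\varepsilon}+4I+3 .\tag{2}$$

The parameters are chosen in section 5.4.

## 5. *Appendix*

Section 5.1 contains estimates valid for every rule with moderate regret. Sections 5.2 and 5.3 prove the two lower bounds, and section 5.4 proves the upper bounds.

Throughout, c is small enough. The positive constants C and γ may change from line to line. They, and the constants in O(·), depend only on θ and on a fixed small ε. We shall use Hoeffding's maximal inequality [8],

$$P_+\Big(\max_{t\le m}|z_t-\delta t|\ge x\Big)\le2e^{-x^2/2m}.\tag{3}$$

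### 5.1. *Preliminary estimates*

Put $\psi(x)=e^{-ax}-1+ax\ge0$. Let k′ be a member of {k−1, k+1} at which φ is least. For an integer z, let $k_z$ be the member of {k, k′} with the parity of z.

**Lemma 1.** *We have $\gamma\le Ne^{-ak}\le C$ and $\varphi(k)=n+O(1)$. For all integers z,*

$$\frac{\psi(z-k_z)}{1+e^{-az}}\le C\{\varphi(z)-\varphi(k)\}.\tag{4}$$

*Proof.* Since $\varphi(k)\le\varphi(\lceil a^{-1}\log N\rceil)=O(\log N)$, we have k → ∞. Put $\rho=Ne^{-ak}$. For bounded j,

$$\varphi(k+j)=\rho e^{-aj}(1+o(1))+(k+j)/\delta+o(1).\tag{5}$$

The inequalities $\varphi(k\pm1)\ge\varphi(k)$ now give γ ≤ ρ ≤ C, and then $\varphi(k)=n+O(1)$.

From $z\tanh(az/2)\ge|z|-C$ we obtain

$$\varphi(z)-\varphi(k)\ge\frac N{1+e^{az}}+\frac{|z|-k}\delta-C .$$

Let $j_0$ be a large constant. For $z\ge k+j_0$ the right side is at least (z−k)/(2δ). For $z\le k-j_0$ it is at least

$$\frac N{2(1+e^{az})}=\frac{\rho\,e^{a(k-z)}}{2(1+e^{-az})}.$$

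Since ψ(x) ≤ ax for x ≥ 0 and $\psi(x)\le e^{-ax}$ for x ≤ 0, this proves (4) in both ranges.

For $|z-k|\le j_0$ the second differences of φ are at least γ, by (5). Hence $\varphi(z)-\varphi(k)\ge\gamma/2$ there, unless z is k or k′. The left side of (4) vanishes at these two points and is bounded at the others. □

**Lemma 2.** *A rule with regret at most k satisfies*

$$P(\text{error})\le Cke^{-ak},\qquad E(n-\tau)^+=O(\sqrt k),\qquad P(\tau\le(1-\varepsilon)n)\le e^{-\gamma k}.$$

*Proof.* The quantity (1) is at most Ck. This gives the first assertion, and also

$$P(|z_\tau|\le k-x)\le Cke^{-ax}\qquad(0\le x\le k).$$

In particular $E(k-|z_\tau|)^+=O(\log k)$. Moreover,

$$\delta(n-\tau)^+\le(k-|z_\tau|)^++\max_{t\le n}\big||z_t|-\delta t\big|,$$

and $\big||z_t|-\delta t\big|\le|z_t\mp\delta t|$. The other two assertions follow from (3) and its mirror image. □

For later use, let $S_t^+$ be the set of states s with $P_+(y_t=s)>P_-(y_t=s)$. Define $S_t^-$ by the reverse inequality. Then

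$$|S_t^+|+|S_t^-|\le M+2 .\tag{6}$$

### 5.2. *The lower bound of theorem 1*

We raise the failure probability in each state, in proportion to the current probability of that state. The next lemma shows that this can go on indefinitely while the law of the state remains dominated by its original law.

**Lemma 3.** *Let L > 0 and 0 < h ≤ 1. Let μ be a law of the trials under which the probability of a failure at time t+1, given the past, is a function $q_t(y_t)$ of the state. Define a law ν recursively by the failure probabilities*

$$\tilde q_t(s)=q_t(s)+\tfrac12(1-h)\,q_t(s)(1-q_t(s))\min\{L\nu_t(s),h\},\tag{7}$$

*where $\mu_t$ and $\nu_t$ denote the laws of $y_t$. Then $\nu_t\le e^L\mu_t$ for all t.*

*Proof.* We show by induction that for each t there are functions $f_s\ge0$ on [0, L] with $\sum_sf_s=1$ and

$$\nu_t(s)=\frac1L\int_0^Lf_s(v)\,dv,\qquad \mu_t(s)=\frac1{e^L-1}\int_0^Lf_s(v)e^v\,dv .$$

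This implies the lemma. For t = 0 take $f_{y_0}=1$.

Fix a state s and write $f=f_s$, $\pi=q_t(s)$ and $\tilde\pi=\tilde q_t(s)$. It suffices to find $\hat f$ with $0\le\hat f\le f$ and

$$\int\hat fe^v=\pi\int fe^v,\qquad \int\hat f=\tilde\pi\int f.\tag{8}$$

Indeed, we then pass $\hat f$ to the successor of s after a failure and $f-\hat f$ to its successor after a success. Each new state receives the sum of the functions passed to it.

The cases ∫f = 0 and π ∈ {0, 1} are trivial. Otherwise put

$$\beta=\min\Big\{\int f,\ h\Big\},\qquad \xi(v)=\int_0^vf\Big/\int_0^L f,$$

and choose $v_0$ with $\int_0^{v_0}fe^v=\pi\int_0^L fe^v$. Since f ≤ 1, the function $v-\beta\xi(v)$ is nondecreasing. Therefore

$$\pi\le\frac{\int_0^{v_0}fe^{\beta\xi}}{\int_0^Lfe^{\beta\xi}}=\frac{e^{\beta\xi(v_0)}-1}{e^\beta-1}.$$

This says that $\beta\xi(v_0)\ge K(\beta)$, where $K(x)=\log(1-\pi+\pi e^x)$. We have K(0) = 0 and K′(0) = π. On [0, h] we have $K''(x)\ge\pi(1-\pi)e^{-x}\ge(1-h)\pi(1-\pi)$. Hence $\xi(v_0)\ge\tilde\pi\ge\pi$.

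Both $f1_{[0,v_0]}$ and πf satisfy the first equation of (8). Their integrals are $\xi(v_0)\int f$ and $\pi\int f$. So a convex combination of them satisfies both equations. □

*Proof of the lower bound.* Put

$$L=\log\frac k{M^2},\qquad h=\frac{4L}M,\qquad G=\frac{2pq\,kL}{\delta^2M}.\tag{9}$$

Then L → ∞, h → 0 and G = o(k). Each of $\sqrt k$, k/M and $kh^2$ is o(G). We may assume that the rule has regret R ≤ G.

Let $n_\pm$ be the least integer m ≥ n with $P_\pm(\tau\le m)\ge2\varepsilon$. Then $E_\pm(\tau-n)^+\ge(1-2\varepsilon)(n_\pm-n-1)$. Since $R\ge E\tau-\varphi(k)$, lemmas 1 and 2 give

$$R\ge(1-2\varepsilon)\Big(\frac{n_++n_-}2-n\Big)-O(\sqrt k).\tag{10}$$

In particular $n_\pm=n+o(k)$.

Consider the first $n_+$ trials and the event $A=\{y_{n_+}=+\}$. By lemma 2, $P_+(A)\ge\varepsilon$ and $P_-(A)\le Cke^{-ak}$. The conditional law $\mu=P_+(\cdot\mid A)$ has the form required in lemma 3, because A depends only on the last state. Its relative entropy with respect to $P_+$ is $-\log P_+(A)$. The chain rule and Pinsker's inequality give

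$$2\sum_{t<n_+}E_\mu(q_t-q)^2\le\log(1/\varepsilon).$$

Let ν be the law of lemma 3. That lemma and the Cauchy–Schwarz inequality yield

$$\sum_tE_\nu(q_t-q)^2=O(k/M^2),\qquad\sum_tE_\nu|q_t-q|=O(k/M).\tag{11}$$

By (7), ν is absolutely continuous with respect to μ, so ν(A) = 1. Hence $-\log P_-(A)$ is at most the relative entropy of ν with respect to $P_-$. The latter equals $\sum_tE_\nu\,\mathrm{kl}(\tilde q_t,p)$, where kl is the binary relative entropy. Now

$$\mathrm{kl}(x,p)=a\delta-2a(x-q)+\mathrm{kl}(x,q),\qquad \mathrm{kl}(x,q)\le\frac{(x-q)^2}{pq}.$$

We insert (7), and use (11) together with $q_t(1-q_t)\ge pq-|q_t-q|$. The error terms are $O(\log k+k/M+kh^2)$, and after division by a we find

$$k\le\delta n_+-(1-h)\,pq\sum_{t<n_+}W_t^++o(G),\qquad W_t^+:=\sum_s\nu_t(s)\min\{L\nu_t(s),h\}.\tag{12}$$

Interchanging the hypotheses gives the same inequality for $n_-$, with numbers $W_t^-\ge0$.

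We next show that the two constructions use essentially different states. Let εn ≤ t < n. Let P′ be the law under which the first t trials follow $P_-$ and the others follow $P_+$. Its density with respect to $P_-$ is $\exp\{a(z_{n_+}-z_t)\}$. By the definition of $S_t^+$,

$$P_+(A,\ y_t\notin S_t^+)\le P'(A)\le e^{a(k-\delta t/2)}P_-(A)+P_+(z_{n_+-t}>k-\delta t/2)\le e^{-\gamma k}.$$

In the last step we used (3) and $\delta(n_+-t)=k-\delta t+o(k)$. Since $e^L\le k$, lemma 3 gives $\nu_t(S_t^+)=1-o(1)$, uniformly in t. The mirror statement holds for $S_t^-$.

For x ≥ 0 we have $x\min\{Lx,h\}\ge hx-h^2/(4L)$. Summing over $S_t^+$ and over $S_t^-$, and using (6),

$$W_t^++W_t^-\ge2h(1-o(1))-(M+2)\frac{h^2}{4L}=h(1-o(1)).$$

We add the two inequalities (12) and obtain

$$\frac{n_++n_-}2-n\ge(1-\varepsilon)\frac{pq\,hn}{2\delta}-o(G)=(1-\varepsilon-o(1))\,G .$$

Since ε is arbitrary, (10) gives $D(M)\ge(1-o(1))G$. □

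### 5.3. *The lower bound of theorem 2*

Consider a rule with regret R ≤ k. Let $\lambda_t$ be the value at $s=y_t$ of

$$a^{-1}\log\frac{P_+(y_t=s)}{P_-(y_t=s)}.$$

With complete memory $\lambda_t$ would equal $z_t$. We first show that the regret controls the information lost up to time $m=\lfloor(1-\varepsilon)n\rfloor$.

**Lemma 4.** $E_+(z_m-\lambda_m)\le CR+e^{-\gamma k}$.

*Proof.* Let g be a function of $y_m$ and of the trials after time m. When those later trials are held fixed,

$$E_+e^{a(g-z_m)}=E_-e^{ag}=E_+e^{a(g-\lambda_m)}\ge1+aE_+(g-\lambda_m).$$

Hence $aE_+(z_m-\lambda_m)\le E_+\psi(z_m-g)$. By independence this remains true after averaging over the later trials.

On the event {τ > m, d = 1} take $g=k_\tau-(z_\tau-z_m)$. Since τ and $z_\tau$ have the same parity, $z_m-g=w-k_w$ there. The density of $P_+$ with respect to P at time τ is $2/(1+e^{-aw})$ on this event. By (4), its contribution is at most CR.

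Elsewhere take g = −m, so that $\psi(z_m-g)\le2am$. By lemma 2 this contributes at most $e^{-\gamma k}$. □

The next lemma converts lost information into total variation distance. On average over t it gains a factor $\sqrt k$.

**Lemma 5.** *Let U be uniform on [0, 2]. There is a random variable V with values in [0, ε] such that the following holds when U, V and the trials are independent. If $f_t$ and $f_t^*$ are the densities of $\lambda_t-U-V$ and $z_t-U-V$ under $P_+$, then*

$$\sum_{t\le m}\|f_t-f_t^*\|_1\le C\sqrt k\;E_+(z_m-\lambda_m).$$

*Proof.* For real v define

$$F_t(v)=\sum_s\min\{P_+(y_t=s),\,e^{av}P_-(y_t=s)\}=E_+\min\{1,e^{a(v-\lambda_t)}\}.$$

Let $F_t^*$ be the last expression with $z_t$ in place of $\lambda_t$. These are the distribution functions of $\lambda_t$ and $z_t$, each diminished by an independent exponential variable with mean 1/a. Thus $\int(F_t-F_t^*)=E_+(z_t-\lambda_t)$.

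The corresponding sum for the pair $(y_{t-1},x_t)$ equals $pF_{t-1}(v-1)+qF_{t-1}(v+1)$. Merging values of the pair can only increase the sum. Hence

$$J_t(v):=F_t(v)-pF_{t-1}(v-1)-qF_{t-1}(v+1)\ge0 .$$

For $F^*$ the same difference vanishes, and $F_0=F_0^*$. It follows that

$$\Delta_t(v):=F_t(v)-F_t^*(v)=\sum_{j=1}^tE_+J_j(v-z_{t-j}),\qquad \sum_{j=1}^m\|J_j\|_1=E_+(z_m-\lambda_m).$$

The binomial law is unimodal, so $\sum_z|P_+(z_i=z+2)-P_+(z_i=z)|\le C/\sqrt{i+1}$. Therefore

$$\sum_{t\le m}\|\Delta_t(\cdot+2)-\Delta_t\|_1\le C\sum_{j\le t\le m}\frac{\|J_j\|_1}{\sqrt{t-j+1}}\le C\sqrt k\;E_+(z_m-\lambda_m).\tag{13}$$

Now consider the operator

$$TF(v)=\frac{F(v)-e^{-a\varepsilon}F(v+\varepsilon)}{1-e^{-a\varepsilon}}.$$

It maps $\min\{1,e^{av}\}$ to a nondecreasing function which is 0 for v ≤ −ε and 1 for v ≥ 0. Let this be the distribution function of −V. Then $TF_t$ is the distribution function of $\lambda_t-V$, and

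$$f_t(v)=\tfrac12\{TF_t(v+2)-TF_t(v)\}.$$

The same holds for $f_t^*$ and $F_t^*$. Since T commutes with translations and is bounded on $L^1$, the lemma follows from (13). □

*Proof of the lower bound.* By (6), after interchanging the hypotheses if necessary, there are at least εn/3 integers $t\in[(1-2\varepsilon)n,m]$ with $|S_t^+|\le M/2+1$. Fix such a t. On the positive half line $f_t$ vanishes outside a set of measure at most (2+ε)(M/2+1).

The interval $|v-\delta t|\le(1+\varepsilon)M/2$ lies in that half line, because M ≪ k. Hence $f_t$ vanishes on a part of it with measure at least $\varepsilon M/2-3\ge\sqrt k$. By Stirling's formula we have, throughout the interval,

$$f_t^*(v)\ge\frac\gamma{\sqrt k}\,e^{-\Lambda},\qquad \Lambda=(1+o(1))\frac{(1+\varepsilon)^2M^2}{8\sigma^2(1-2\varepsilon)n}.$$

So $\|f_t-f_t^*\|_1\ge\gamma e^{-\Lambda}$. We sum over these t and apply lemmas 4 and 5:

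$$\gamma ke^{-\Lambda}\le C\sqrt k\,(R+e^{-\gamma k}).$$

Since Λ → ∞ and Λ = o(k), this gives $R\ge\sqrt k\,e^{-(1+o(1))\Lambda}$. Now let ε tend to zero. □

### 5.4. *Justification of the rule*

**Lemma 6.** *Let η > 0 and $Y_t=(\delta-\eta)t-z_t$. If ζ > 0 satisfies $E_+e^{\zeta Y_1}\le1$, then for every positive integer m and every H > 0,*

$$P_+\Big(\max_{j\le t\le m}(Y_t-Y_j)\ge H\Big)\le\{1+\zeta(\eta m+2\sqrt m)\}\,e^{-\zeta H}.$$

*One may always take ζ = 2η. For small η one may take $\zeta=2\eta/\{(1+\varepsilon/2)\sigma^2\}$.*

*Proof.* Put $K_t=-\min_{j\le t}Y_j$ and $Q_t=e^{\zeta(Y_t+K_t)}$. If $K_{t+1}>K_t$, then $Q_{t+1}=1$. Since $1-e^{-x}\le x$, in all cases

$$Q_{t+1}\le Q_te^{\zeta(Y_{t+1}-Y_t)}+\zeta(K_{t+1}-K_t).$$

So $Q_t-\zeta K_t$ is a supermartingale. Doob's inequality gives $E_+K_m\le\eta m+2\sqrt m$. The bound follows by stopping when $Q_t\ge e^{\zeta H}$ or t = m.

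Finally, $\log E_+e^{\zeta(\delta-x_1)}$ is at most ζ²/2, and it equals $(1+O(\zeta))\sigma^2\zeta^2/2$. This justifies the two values of ζ. □

*Proof of the upper bounds.* Fix ε ≤ σ²/8. With L as in (9), choose the parameters as follows.

| | $H_0$ | $H$ | $\eta$ |
|---|---|---|---|
| Theorem 1 | $\varepsilon M$ | $(1-4\varepsilon)M$ | $(1+\varepsilon)\sigma^2L/(2H)$ |
| Theorem 2 | $(1-3\varepsilon)M/2$ | $\varepsilon M$ | $M/k$ |

In both cases η → 0, η²k → ∞ and I = O(log k) = o(M). By (2) the rule has at most M states, and all $b_i$ with i ≤ I+1 are O(M).

*The error probability.* When stage 0 is left, $|z_t|\ge\delta t-H_0-2\ge m_1(t)$. When stage i is left, $u_t\ge m_i(t)-H_i-4\ge m_{i+1}(t)$. Hence $u_t\le dz_t$ at all times, and a round yields the decision d only if $dz_t\ge k$.

By symmetry, a wrong decision in a round is therefore at most $e^{-ak}$ times as likely as a correct one. The error probability is at most $1/(1+e^{ak})$, which is that of the optimal rule. So the regret R is at most $E_+(\tau-\tau^*)$.

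*The sampling time.* Put

$$T_0=\Big\lceil\frac{k+H_0}\delta\Big\rceil,\qquad T_i=\Big\lceil\frac{k+b_{i+1}}{\delta-\eta_i}\Big\rceil=n+\frac{k\eta_i}{\delta(\delta-\eta_i)}+O(M)\quad(1\le i\le I).$$

All these times are below 3n. At time $T_i$ the lower edges of the bands of stages 0, …, i have reached k. So a round that does not go beyond stage i stops by time $T_i$.

Let $Z=\max_{t\le T_0}|z_t-\delta t|$. If the first round stops in stage 0, then τ = τ\*. Otherwise $Z>H_0$. In any case $n-\tau^*\le Z/\delta$. Stage 0 cannot be left before time $H_0$, so by (3) it is left with $z_t\le0$ with $P_+$-probability $O(e^{-\delta^2H_0/2})$.

Suppose that stage i is entered with d = 1. If j is the last time up to t at which $u_j=\lfloor m_i(j)\rfloor_j$, then

$$m_i(t)-u_t\le2+(\delta-\eta_i)(t-j)-(z_t-z_j).$$

Lemma 6, applied with $\eta_i$ and $H_i$, therefore bounds the conditional probability of dropping out of stage i by a number $\beta_i$ with

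$$\beta_i\le C\varepsilon^{-4i}\,\eta^2k\,\exp\{-2\eta H\varepsilon^{1-i}\}.\tag{14}$$

We claim that

$$\sum_{i=1}^I\varepsilon^{-2i}\beta_i\to0.\tag{15}$$

For theorem 2 this follows from (14), since $\eta^2k=M^2/k\to\infty$ and $\eta H=\varepsilon M^2/k$. For theorem 1 we have $\eta^2k=O(L^2e^L)$. For i ≥ 2 the exponential in (14) is at most $\exp\{-8L\varepsilon^{2-i}\}$, so these terms have sum o(1). For i = 1 we use the second value of ζ in lemma 6. It gives $\zeta H\ge(1+\varepsilon/3)L$ and $\beta_1=O(L^2e^{-\varepsilon L/3})$. This proves (15).

In particular a round ends without a decision with probability o(1), so $E_+\tau=O(k)$. For i < I we have $T_{i+1}-n\le C\varepsilon^{-2i}(k\eta+M)$. For i = I the same bound covers the cost O(k) of starting again, because $\eta_{I+1}>\delta/2$. When stage 0 is left we write $\tau-\tau^*=(\tau-n)+(n-\tau^*)$. With (15) we arrive at

$$R\le P_+(Z>H_0)\Big\{(1+o(1))\frac{k\eta}{\delta^2}+O(M)\Big\}+\frac1\delta E_+[Z;\,Z>H_0]+O(ke^{-\delta^2H_0/2}).\tag{16}$$

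*Theorem 1.* Here M = o(G) and $E_+Z=O(\sqrt k)=o(G)$. The last term of (16) tends to zero, since M ≫ log k. Hence

$$R\le(1+o(1))\,\frac{1+\varepsilon}{1-4\varepsilon}\,G.$$

*Theorem 2.* Put $\zeta=H_0/(\sigma^2T_0)$, which tends to zero. Doob's inequality for $e^{\pm\zeta(z_t-\delta t)}$ gives

$$P_+(Z\ge H_0+x)\le2e^{-\zeta x}\exp\Big\{-(1-o(1))\frac{H_0^2}{2\sigma^2n}\Big\}\qquad(x\ge0).$$

Both kη and 1/ζ are O(M). The last term of (16) is negligible, since $M^2/k+\log k=o(M)$. Hence

$$R\le CM\exp\Big\{-(1-o(1))\frac{(1-3\varepsilon)^2M^2}{8\sigma^2n}\Big\},$$

and $CM=\sqrt k\,e^{o(M^2/k)}$.

In both cases ε is arbitrary. Together with sections 5.2 and 5.3 this proves theorems 1 and 2. □

## References

[1] Beibel, M. & H.R. Lerche, *A new look at optimal stopping problems related to mathematical finance*, Statistica Sinica 7 (1997).

[2] Berg, T., O. Ordentlich & O. Shayevitz, *Statistical inference with limited memory: a survey*, arXiv:2312.15225.

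[3] Braverman, M., S. Garg & D.P. Woodruff, *The coin problem with applications to data streams*, Proc. FOCS 2020.

[4] Braverman, M., S. Garg & O. Zamir, *Tight space complexity of the coin problem*, Proc. FOCS 2021; ECCC Report TR21-083.

[5] Cover, T.M., *Hypothesis testing with finite statistics*, Ann. Math. Statist. 40 (1969).

[6] Cover, T.M., M.A. Freedman & M.E. Hellman, *Optimal finite memory learning algorithms for the finite sample problem*, Information and Control 30 (1976).

[7] Hellman, M.E. & T.M. Cover, *Learning with finite memory*, Ann. Math. Statist. 41 (1970).

[8] Hoeffding, W., *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).

[9] Hordijk, A. & K.M. van Hee, *A sequential sampling problem solved by optimal stopping*, Mathematical Centre Report SW 25/73, Amsterdam, 1973.

[10] Koplowitz, J., *Necessary and sufficient memory size for m-hypothesis testing*, IEEE Trans. Inform. Theory 21 (1975).

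[11] Page, E.S., *Continuous inspection schemes*, Biometrika 41 (1954).
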